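# Can One Tell Where the Kaczmarz Iterates Have Gone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an inconsistent linear system, the randomized Kaczmarz (RK) iterates do not converge. Bergou, Boucherouite, Dutta, Li and Ma asked where their limit points lie, and derived from a mean-square estimate a ball around the least squares solution. We prove two limits on how far this description can be improved, for rational data and exact arithmetic. First, it is undecidable whether the least squares solution is almost surely a limit point of RK started at zero. This holds for systems of rank six in fifteen unknowns with condition number below 1.01, all obtained by repeating the equations of one fixed system. The problem is exactly as hard as non-halting, and a positive distance from the least squares solution to the limit points admits no computable positive lower bound. Second, when the dimension is part of the input, it is NP-hard to distinguish systems whose limit points all lie in the proposed ball from systems whose limit points fit in no ball $2^{\ell/2}$ times as large, where $\ell$ is the input size.

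**AMS subject classes.** 65F10, 68W20, 68Q17, 03D35, 28A80

## 1 Introduction

Large linear systems are often solved by methods that read one equation at a time. Consider

$$Ax\approx b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_i^\top$ and the data may contain noise. The Kaczmarz algorithm [9] projects the current point onto the hyperplane of a selected equation:

$$x_{k+1}=P_{i(k)}x_k,\qquad P_ix=x-\frac{a_i^\top x-b_i}{\|a_i\|^2}\,a_i .$$

In the randomized Kaczmarz (RK) algorithm the indices are independent, and row $i$ has probability $\|a_i\|^2/\|A\|_F^2$. Strohmer and Vershynin [16] proved linear convergence in mean square for consistent systems of full column rank. For noisy systems, Needell [15] and Zouzias and Freris [19] showed that the mean squared error decreases up to a *convergence horizon*. Bergou, Boucherouite, Dutta, Li and Ma extended these estimates to arbitrary initial and reference points. Below, the superscripts $r$ and $n$ denote components in the row space and the null space of $A$.

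**Theorem 1** ([3], Section 2). *For all $x_0,x_*\in\mathbb R^n$,*

$$\mathbb E\|x_k-x_0^n-x_*^r\|^2\le\Big(1-\frac{\sigma_{\min}^2}{\|A\|_F^2}\Big)^k\|x_0^r-x_*^r\|^2+\frac{\|Ax_*-b\|^2}{\sigma_{\min}^2},$$

*where $\sigma_{\min}$ is the smallest nonzero singular value of $A$.*

The last term is minimized by $x_{\rm LS}=A^\dagger b$, which gives the horizon

$$h=\|Ax_{\rm LS}-b\|/\sigma_{\min}.$$

Section 4 of [3] turns to the set $L(x_0)$ of limit points of $\{x_k\}$ and places it in the ball $B(x_0^n+x_{\rm LS},h)$. Theorem 1 supports this only in the mean-square sense. For the three equations $x=0$, $x=0$, $x=3$ in one unknown, we have $x_{\rm LS}=1$ and $h=\sqrt2$, yet $3$ is a limit point. It is natural to look for a corrected radius, or for an exact description of $L(x_0)$. At the least, one would like to know when the iterates return arbitrarily close to the center of the ball.

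Earlier work makes these goals look attainable. The mean squared error has an exact formula [18]. Every sequence of projections onto finitely many hyperplanes is bounded [1, 13]; see [2] for a recent extension with explicit constants. Leśniak [11] identified the limit set as a minimal invariant set. In particular, there is a deterministic compact set $K$ with $L(x_0)=x_0^n+K$ almost surely.

The closest negative result that we know concerns general affine maps.

**Theorem 2** (Dube [5]). *It is undecidable whether the attractor of a given finite family of rational affine contractions of the plane meets the segment $\{(t,t):0\le t\le1\}$.*

Jolivet and Kari [8] developed this approach for graph-directed families. Their results and Dube's do not apply to RK, because they rely on a free choice of maps. A Kaczmarz step is an orthogonal projection that moves points in a single direction. Useful maps can be built as products of steps, but RK also executes every other product, and all of them contribute limit points. Moreover, our question concerns one prescribed point. We keep Dube's idea of comparing two expansions that advance at different speeds. Our main task is to construct a system in which only the intended products can approach that point.

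Our contributions are as follows; see also Table 1.

(*i*) **Undecidability at the center of the ball.** In Sections 3 and 4 we construct one rational system of rank six for which membership of a rational point in $K$ is undecidable. If its equations are repeated with given multiplicities, it is undecidable whether $x_{\rm LS}\in K$, even when the condition number is below $1.01$. Both problems are $\Pi_1$-complete. The matching upper bound, valid for all rational systems, is in Section 2.

(*ii*) **Hardness of correcting the radius.** In Section 5 we show that, unless P = NP, no polynomial-time algorithm finds a ball containing $K$ whose radius is within a factor $2^{\ell/2}$ of the smallest possible. Here $\ell$ is the input size, and the dimension is unrestricted.

| Question about a rational system | Answer | Reference |
|---|---|---|
| Limiting mean squared distance to $x_0^n+x_{\rm LS}$ | at most $h^2$ | [3] |
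| Is $K$ bounded? | always | [1, 13] |
| $\operatorname{dist}(x_{\rm LS},K)$ to a given accuracy | computable | Proposition 1 |
| Is $x_{\rm LS}\in K$? | undecidable, already in rank six | Theorem 4 |
| Smallest ball containing $K$, within a factor $2^{\ell/2}$ | NP-hard | Theorem 5 |

**Table 1.** What can be determined about the RK iterates on an inconsistent system.

### 1.1 Notations

We work only with the noisy system, so we omit the tildes used in [3]. The condition number $\kappa(A)$ is the ratio of the largest to the smallest nonzero singular value. Balls are closed. The size $\ell$ of a rational system is the total number of binary digits in its numerators and denominators. A problem is *$\Pi_1$-complete* if it is equivalent, under computable many-one reductions, to deciding that a Turing machine never halts.

For a word $w=i_1\cdots i_k$ of row indices, put $P_w=P_{i_k}\circ\cdots\circ P_{i_1}$. Let $Q_w$ be its linear part and $V_w$ the span of its rows. The *rank* of $w$ is $\dim V_w$. The map $P_w$ is nonexpansive, and $P_wx-x\in V_w$. The map $Q_w$ preserves $V_w$ and is the identity on $V_w^\perp$. A *vertex* of (1) is a point of the row space that satisfies $\operatorname{rank}(A)$ equations with linearly independent rows.

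## 2 Approximating the limit points

We first collect the general facts that we need. The following lemma is a form of known estimates. Part (i) follows the idea of Meany's inequality [12] (see also [7]), and part (ii) uses a decomposition of words like the one in [2].

**Lemma 1.** *Let $\delta\in(0,1]$ be a lower bound for the Gram determinant of every linearly independent set of normalized rows. Let $\beta\ge\max_i|b_i|/\|a_i\|$ and $\rho=\beta(3/\delta)^{\operatorname{rank}(A)}$. For every word $w$:*

*(i) $\|Q_wx\|^2\le(1-\delta)\|x\|^2$ for $x\in V_w$;*

*(ii) $\|P_wx\|\le\|x\|+\rho$ for $x\in\mathbb R^n$.*

*Proof.* Normalize the rows.

(i) Let $\delta_w$ be the Gram determinant of those rows of $w$ that are not in the span of their predecessors. We prove the bound with $\delta_w$ in place of $\delta$, by induction on the length. The empty word is trivial, and appending a row that lies in $V_w$ preserves the bound.

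Suppose that $w'$ is obtained by appending a row $a\notin V_w$. Let $\nu\in V_{w'}$ be a unit vector orthogonal to $V_w$, so that $\delta_{w'}=\delta_w(a^\top\nu)^2$. For $x\in V_{w'}$, put $y=x-(a^\top x)a$. Since $y\perp a$, we have $(y^\top\nu)^2\le(1-(a^\top\nu)^2)\|y\|^2$. The component $y'$ of $y$ in $V_w$ therefore satisfies $\|y'\|^2\ge(a^\top\nu)^2\|y\|^2$. Hence

$$\|Q_{w'}^\top x\|^2=\|Q_w^\top y\|^2\le\|y\|^2-\delta_w\|y'\|^2\le(1-\delta_{w'})\|x\|^2 .$$

An operator and its adjoint have the same norm, so the induction is complete.

(ii) Let $\rho_s$ be the supremum of $\|P_w0\|$ over words of rank at most $s$, so $\rho_0=0$. Cut a word of rank $s$, from the left, into shortest pieces of rank $s$, called *rounds*, and a remainder of smaller rank. A round is a word of smaller rank followed by one letter, so it moves $0$ by at most $\rho_{s-1}+\beta$. By (i), it contracts $V_w$ by a factor at most $1-\delta/2$. Thus

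$$\rho_s\le\frac2\delta(\rho_{s-1}+\beta)+\rho_{s-1}.$$

This gives $\rho_s+\beta\le(3/\delta)(\rho_{s-1}+\beta)$, so $\|P_w0\|\le\rho$. Nonexpansiveness finishes the proof. ∎

Fix a vertex $v$ and define

$$K=\overline{\{P_wv:\ w\text{ a word}\}}.$$

This set is compact by Lemma 1, and every $P_i$ maps it into itself. Part (i) of the next result is essentially contained in [11].

**Proposition 1.**

*(i) For every $x_0$, almost surely $L(x_0)=x_0^n+K$. The set $K$ does not depend on $v$, contains every vertex, and is unchanged when equations are repeated.*

*(ii) The orthogonal projection onto the solution set of any equations of (1) with independent rows maps $K$ into $K$.*

*(iii) Given rational $A$, $b$, $x$ and $\eta>0$, one can compute $\operatorname{dist}(x,K)$ to within $\eta$. In particular, the condition $x\notin K$ is recursively enumerable.*

*Proof.* (i) The null-space component never changes, so assume $x_0^n=0$. Let the word $u$ list the equations defining $v$. For $x$ in the row space, Lemma 1 gives

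$$\|P_{u^jw}x-P_wv\|\le(1-\delta)^{j/2}\|x-v\|.$$

The iterates are bounded, and almost surely every word occurs infinitely often among the selected indices. Hence every $P_wv$ is a limit point, and $K\subseteq L(x_0)$. Since $K$ is invariant, $\operatorname{dist}(x_k,K)$ is nonincreasing, so it tends to zero. Thus $L(x_0)=K$. The remaining assertions follow.

(ii) If $u$ lists these equations, then $P_{u^j}$ converges pointwise to the projection, by Lemma 1(i).

(iii) We claim that, from $s$, $R$ and $\eta$, one can compute a length $N$ with the following property. For every word $w$ of rank at most $s$ and every $\|y\|\le R$, some word $w'$ of length at most $N$ satisfies $\|P_wy-P_{w'}y\|\le\eta$.

This is clear for $s=0$. For a word of rank $s$, choose $j$ with $(1-\delta)^{j/2}(2R+\rho)\le\eta/2$ and delete all rounds except the last $j$. The deleted prefix moves $y$ by a vector in $V_w$ of norm at most $2R+\rho$, so the result changes by at most $\eta/2$. There remain at most $j$ letters and $j+1$ words of smaller rank, each applied to a point of norm at most $R+\rho$. By induction, shorten each of these words, at the point where it is applied, with error $\eta/(2j+2)$. By nonexpansiveness the errors at most add, which proves the claim.

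Now take $y=v$ and minimize $\|x-P_{w'}v\|$ over the finitely many words of length at most $N$. ∎

Consequently, almost surely,

$$\liminf_{k\to\infty}\|x_k-x_0^n-x_{\rm LS}\|=\operatorname{dist}(x_{\rm LS},K).\tag{2}$$

## 3 Following a graph with projections

We now build a system whose limit points on a certain segment record the infinite walks of a directed graph. There are two blocks of three coordinates. Each coordinate stays near an integer that names a node of the graph. The sum of the three deviations in a block detects projections made in a wrong order. The two directions with sum zero remain free to store data.

### 3.1 The system

Fix a finite directed graph with at least one edge. Assign distinct powers of four $\pi_j(e)\ge1$ to all pairs consisting of an index $j\in\{1,2,3\}$ and a node $e$. Put

$$H=\max_{j,e}\pi_j(e),\qquad M=27H,\qquad \varepsilon=\frac1{1000M},\qquad \mathbf 1=(1,1,1)^\top .$$

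Suppose that we are given a vector $g(e)\in\mathbb Q^3$ for each node and a symmetric matrix $\Lambda\in\mathbb Q^{3\times3}$ such that

$$\mathbf 1^\top g(e)=0,\qquad\Lambda\mathbf 1=0,\qquad|g_i(e)|\le\varepsilon^3,\qquad|\Lambda_{ij}|\le\varepsilon^3.\tag{3}$$

Let $C=\varepsilon\mathbf 1\mathbf 1^\top+\Lambda$. Then $\|C\|=3\varepsilon$ and $\varepsilon/2\le C_{ij}\le2\varepsilon$. Also $C^kg(e)=\Lambda^kg(e)$ for all $k\ge0$.

The matrix $I-C^2$ is positive definite. Take its rational $LDL^\top$ factorization and write each pivot as a sum of four rational squares. This gives $T\in\mathbb Q^{3\times12}$ with $TT^\top=I-C^2$. Set

$$F=\begin{pmatrix}I&0\\-C&T\end{pmatrix}\in\mathbb Q^{6\times15},\qquad\text{so that}\qquad FF^\top=\begin{pmatrix}I&-C\\-C&I\end{pmatrix}.$$

Every row of our system will be one of the six unit rows of $F$. A point of the row space is uniquely $x=F^\top z$, with $z=(X,Y)\in\mathbb R^3\times\mathbb R^3$, and then $Fx=(X-CY,\ Y-CX)$.

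A *label* is a pair $(e,p)$ consisting of a node $e$ and a *phase* $p\in\mathbb Z/4$. Write $Z^p=X$ for even $p$ and $Z^p=Y$ for odd $p$. Define $c(e,p)\in\mathbb Z^3$ by

$$c_j(e,p)=\begin{cases}\pi_j(e)+M,&p=0,1,\\ \pi_j(e)-M,&p=2,3.\end{cases}$$

For every edge $e\to f$, every phase $p$ and every $i\in\{1,2,3\}$, the system contains the equation

$$(Z^p-CZ^{p+1})_i=\big(c(e,p)+g(e)-C\,c(f,p+1)\big)_i.\tag{4}$$

This is a rational system of rank six in the unknown $x\in\mathbb R^{15}$. As usual, a Kaczmarz step on $x$ is a Gauss–Seidel step on $z$ [4]. The projection onto (4) changes only one coordinate:

$$Z^p_i\ \leftarrow\ c_i(e,p)+g_i(e)+\big(C\,(Z^{p+1}-c(f,p+1))\big)_i.\tag{5}$$

We say that this update *has label* $(e,p)$ and *expects* the label $(f,p+1)$.

### 3.2 Detecting a wrong order

Apply an arbitrary finite word to the vertex $v$. Precede it by infinitely many repetitions of the six equations defining $v$, which leave $v$ fixed. We call the resulting sequence of updates, indexed by the nonpositive integers, a *history*. The final points of histories are dense in $K$.

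Consider an update $\tau$ of the form (5) in a history. Its *parents* $\tau_1,\tau_2,\tau_3$ are the most recent earlier updates of the three coordinates of the other block. Its *deviation* $d(\tau)$ is the value written minus $c_i(e,p)$. If $\tau_j$ has label $(e_j,p_j)$, put

$$\mu_j(\tau)=c_j(e_j,p_j)-c_j(f,p+1),\qquad\mu(\tau)=\mu_1(\tau)+\mu_2(\tau)+\mu_3(\tau).$$

We call the integer $\mu(\tau)$ the *mismatch*. We have $|\mu_j(\tau)|\le3M$, and (5) reads

$$d(\tau)=g_i(e)+\sum_jC_{ij}\big(\mu_j(\tau)+d(\tau_j)\big).$$

The deviations in a history take finitely many values. Their largest absolute value $D$ satisfies $D\le\varepsilon^3+6\varepsilon(3M+D)$. Therefore

$$|d(\tau)|\le20M\varepsilon=\tfrac1{50}.\tag{6}$$

Substituting $C_{ij}=\varepsilon+\Lambda_{ij}$ now gives

$$d(\tau)=\varepsilon\mu(\tau)+\varepsilon\sum_jd(\tau_j)+\theta(\tau),\qquad|\theta(\tau)|\le10M\varepsilon^3.\tag{7}$$

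The labels were chosen so that mismatches cannot cancel by accident.

**Lemma 2.** *Consider a list of $k\le9$ updates, with repetitions allowed, that have the same phase $p$ and whose mismatches sum to zero.*

*(i) All their parents have phase $p+1$.*

*(ii) If $k\le3$ and the updates have the same parents, then they all expect the same label, and all three parents have that label.*

*Proof.* (i) A parent has phase $p+1$ or $p+3$. Each parent of phase $p+3$ contributes $\pm2M$ to the sum, with a sign that depends only on $p$. The rest of the sum consists of at most $27$ differences of numbers $\pi_j(\cdot)$, and has absolute value less than $M$. So no parent has phase $p+3$.

(ii) Let the parents have nodes $e_1,e_2,e_3$, and let the updates expect the nodes $f_1,\dots,f_k$. By (i),

$$k\sum_j\pi_j(e_j)=\sum_{i=1}^k\sum_j\pi_j(f_i).$$

On each side, every power of four occurs at most three times. Uniqueness of base-four expansions gives $f_i=e_j$ for all $i,j$. ∎

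We say that, at a given time, the block $Z^p$ is *in state $(e,p)$ with error $\xi$* if the latest updates of its three coordinates all have label $(e,p)$, and $Z^p=c(e,p)+\xi$. By (6), $\|\xi\|\le1$.

The next lemma is the main step. It assumes nothing about the order of the projections.

**Lemma 3.** *Suppose that, at some time in a history, a block is in state $(e,p)$ with error $\xi$, and $|\mathbf 1^\top\xi|\le\varepsilon^3$. Then there are an edge $e\to f$ and an earlier time at which the other block is in state $(f,p+1)$ with an error $\xi'$ satisfying*

$$\xi=g(e)+C\xi'.$$

*In particular, $\mathbf 1^\top\xi=3\varepsilon\,\mathbf 1^\top\xi'$.*

*Proof.* Let $\tau^1,\tau^2,\tau^3$ be the latest updates of the three coordinates. Define the integers

$$I_1=\sum_i\mu(\tau^i),\qquad I_2=\sum_{i,j}\mu(\tau^i_j).$$

Apply (7) to these updates and to their parents, and bound the $27$ remaining deviations by (6). This gives

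$$|\mathbf 1^\top\xi-\varepsilon I_1-\varepsilon^2I_2|\le540M\varepsilon^3+90M\varepsilon^4+30M\varepsilon^3\le600M\varepsilon^3 .$$

Hence $|I_1+\varepsilon I_2|\le601M\varepsilon^2<\varepsilon$. Since $|\varepsilon I_2|\le81M\varepsilon<1/10$, we obtain first $I_1=0$ and then $I_2=0$.

By Lemma 2(i) and $I_1=0$, all the $\tau^i_j$ have phase $p+1$. By the same lemma and $I_2=0$, all their parents have phase $p+2$.

Let $\tau^k$ be the earliest of $\tau^1,\tau^2,\tau^3$. If some $\tau^i_j$ came after $\tau^k$, then $\tau^k$ would be one of its parents, because coordinate $k$ is not updated again by the time under consideration. This is impossible, since $\tau^k$ has phase $p\ne p+2$. So every $\tau^i_j$ precedes $\tau^k$, and the three updates have the same parents.

By Lemma 2(ii), the three updates use one edge $e\to f$, and their parents all have label $(f,p+1)$. Thus the other block is in state $(f,p+1)$ at time $\tau^k$, with some error $\xi'$. All three updates read this same value of that block, so (5) gives $\xi=g(e)+C\xi'$. The last assertion follows from (3). ∎

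### 3.3 The limit points on a segment

Assume now that there are distinct nodes $e_0$ and $*$ such that:

- the only edge leaving $*$ is $*\to e_0$, and $g(*)=0$;
- some edge leaves $e_0$;
- $\pi_j(e_0)<\pi_j(*)$ for $j=1,2,3$.

Assume also that

$$\Lambda_{22}=\Lambda_{23}.\tag{8}$$

This condition allows two coordinates of $z$ to reveal both $\xi_1$ and $\mathbf 1^\top\xi$, since it gives

$$(C\xi)_2=(C_{21}-C_{22})\,\xi_1+C_{22}\,\mathbf 1^\top\xi.\tag{9}$$

Define

$$W=\Big\{\sum_{k\ge0}\big(\Lambda^kg(e_k)\big)_1:\ e_0\to e_1\to e_2\to\cdots\text{ is an infinite walk}\Big\}.$$

**Theorem 3.** *Under these assumptions, there is an injective affine map $t\mapsto x(t)$, with rational coefficients, such that the following hold for the system (4) whenever $|t|\le\varepsilon^3$.*

*(i) $x(t)\in K$ if and only if $t\in W$.*

*(ii) From a rational $t$ one can compute positive integer multiplicities for the equations such that the resulting system has $x_{\rm LS}=x(t)$ and $\kappa(A)<1.01$.*

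*Proof.* Select four of the equations (4). For $X_2$ and $X_3$, use phase $0$ and a fixed edge leaving $e_0$. For $Y_1$ and $Y_3$, use phase $3$ and the edge $*\to e_0$. Let $x(t)$ be the point of the row space that satisfies these four equations and

$$X_1=c_1(e_0,0)+t,\qquad Y_2=c_2(*,3)+(C_{21}-C_{22})\,t.\tag{10}$$

It exists and is unique, because the principal submatrices of $FF^\top$ are invertible. It is an injective rational affine function of $t$.

The orthogonal projection onto the solution set of the four equations leaves $X_1$ and $Y_2$ unchanged. By Proposition 1(ii), $x(t)\in K$ if and only if some point of $K$ satisfies (10).

(i) Suppose that $t\in W$, with walk $e_0\to e_1\to\cdots$. Start at $v$. For $k=N-1,\dots,0$ in turn, update all three coordinates of $Z^k$, using the edge $e_k\to e_{k+1}$ and the phase $k\bmod4$. By (5), the result satisfies

$$X-c(e_0,0)=\sum_{k<N}\Lambda^kg(e_k)+C^N\zeta_N,$$

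where $\zeta_N$ is bounded independently of $N$. As $N\to\infty$, this vector tends to some $\xi$ with $\xi_1=t$ and $\mathbf 1^\top\xi=0$. Finish by updating $Y_2$ with the edge $*\to e_0$ and phase $3$. By (9), any subsequential limit of the resulting points of $K$ satisfies (10).

Conversely, suppose that $x(t)\in K$. Fix $N\ge1$ and put $\eta=\varepsilon^{N+4}/4$. Choose a history whose final values of $X_1$ and $Y_2$ are within $\eta$ of (10). Let $\tau$ be its last update of $X_1$, and $\tau'$ its last update of $Y_2$.

For a fixed coordinate of a fixed block, different labels give different integers. So, by (6), $\tau$ has label $(e_0,0)$ and $\tau'$ has label $(*,3)$. Both deviations are at most $2\varepsilon^3$ in absolute value. By (6) and (7), both mismatches are at most

$$2\varepsilon^2+\tfrac3{50}+10M\varepsilon^2<1$$

in absolute value, so they vanish. By Lemma 2, the parents of $\tau'$ have label $(e_0,0)$ and the parents of $\tau$ have phase $1$. If $\tau'$ preceded $\tau$, it would be a parent of $\tau$ of phase $3$. Hence $\tau$ precedes $\tau'$.

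At time $\tau'$, therefore, $X$ is in state $(e_0,0)$ with an error $\xi$ such that $|\xi_1-t|\le\eta$. Moreover, $d(\tau')=(C\xi)_2$. Comparing (9) with (10) gives $C_{22}|\mathbf 1^\top\xi|\le2\eta$, so

$$|\mathbf 1^\top\xi|\le4\eta/\varepsilon=\varepsilon^{N+3}.$$

Each application of Lemma 3 divides the sum of the errors by $3\varepsilon$. We may thus apply it $N$ times. This produces a walk $e_0\to\cdots\to e_N$ with

$$\Big|t-\sum_{k<N}\big(\Lambda^kg(e_k)\big)_1\Big|\le\eta+(3\varepsilon)^N.$$

Let $N\to\infty$. The graph is finite, so a subsequence of these walks converges node by node to an infinite walk. The terms of the sums are uniformly bounded by a convergent geometric series. Hence $t\in W$.

(ii) We have $|c_j(e,p)|\le M+H\le2M$. So the right-hand side of (4) is within $\varepsilon^3+12M\varepsilon<1/50$ of $c_i(e,p)$.

The coordinate vector $z$ of $x(t)$ satisfies $\|z\|_\infty\le M+H+1+6\varepsilon\|z\|_\infty$, and hence $\|z\|_\infty\le2M$. It follows that the $i$th entry of $Fx(t)$ in the first block is within $1/50$ of $c_i(e_0,0)$, and the $i$th entry in the second block is within $1/50$ of $c_i(*,3)$. On the other hand, we have the inequalities between integers

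$$c_i(e_0,2)<c_i(e_0,0)<c_i(*,0),\qquad c_i(e_0,3)<c_i(*,3)<c_i(*,1),$$

and all these labels occur in (4). Thus each entry of $Fx(t)$ lies strictly between the smallest and the largest right-hand side attached to its row.

Each entry is therefore a weighted mean of all the right-hand sides attached to its row, with positive rational weights that can be computed. Multiply the weights for all six rows by a common denominator $N_0$, and use the results as multiplicities.

The residuals at $x(t)$ attached to each row of $F$ now sum to zero, so $A^\top(Ax(t)-b)=0$. Since $x(t)$ is in the row space, it equals $A^\dagger b$. Finally, $A^\top A=N_0F^\top F$, which gives $\kappa(A)^2=(1+3\varepsilon)/(1-3\varepsilon)<1.01$. ∎

## 4 Deciding whether the least squares solution is a limit point

We now choose the graph so that membership in $W$ expresses a computation.

**Theorem 4.** *There is a fixed inconsistent rational system of rank six in fifteen unknowns for which both of the following problems are $\Pi_1$-complete, and hence undecidable.*

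*(i) Given a rational point on a certain fixed line, decide whether it belongs to $K$.*

*(ii) Given positive integer multiplicities for the equations, decide whether RK applied to the resulting system from $x_0=0$ satisfies*

$$\liminf_{k\to\infty}\|x_k-x_{\rm LS}\|=0\quad\text{almost surely}.$$

*Problem (ii) remains $\Pi_1$-complete when restricted to systems with $\kappa(A)<1.01$.*

*Proof.* By Proposition 1 and (2), the negative instances of both problems are recursively enumerable. We reduce non-halting to them.

*Step 1: a queue machine.* Such a machine has finitely many control states and holds a word over an alphabet $\{1,\dots,J\}$. An instruction, determined by the state and the first symbol, removes that symbol, appends one or two symbols, and sets the next state. The machine halts when no instruction applies. These are the clockwise Turing machines of [14]. We recall why one of them simulates a universal Turing machine.

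Write a configuration of the Turing machine as a word in which one letter also carries the state. Each letter of the next configuration depends on three adjacent old letters. Store this word followed by two markers $\#_1\#_2$. During a pass, the queue machine remembers the last two letters read, which are initially blanks.

- On reading a tape letter, it appends the new letter for the position just to the left.
- On reading $\#_1$, it appends the new letters for the last position and the position after it.
- On reading $\#_2$, it appends $\#_1\#_2$ and resets its memory.

It has no instruction for a letter carrying the halting state. Each pass performs one Turing step. Fix this queue machine, and call its initial state $q_0$.

Add a padding symbol $0$. On reading $0$, the machine appends $00$ and keeps its state. Extend every one-symbol output by a $0$. Now every instruction appends exactly two symbols, and zeros in the queue do not affect halting.

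*Step 2: the graph.* The nodes are $*$ and the pairs $e=(q,a)$ for which an instruction exists. For such a pair, write $\alpha(e)=a$, and let $\omega'(e)\omega''(e)$ be the output. Join $e$ to every node $(q',a')$ for which $q'$ is the next state. Put $e_0=(q_0,0)$, which has a loop, and add the edge $*\to e_0$. Choose the powers $\pi_j(e)$ with $\pi_j(e_0)<\pi_j(*)$. This fixes $\varepsilon$.

*Step 3: the matrix $\Lambda$ and the vectors $g(e)$.* For a positive integer $\nu$, put

$$u=(-2\nu-1,\ \nu,\ \nu+1)^\top,\qquad u'=(1,\ -3\nu-2,\ 3\nu+1)^\top,\qquad\lambda=\frac{\nu}{(2\nu+1)(3\nu+2)}.$$

The vectors $\mathbf 1,u,u'$ are pairwise orthogonal, and $\|u'\|^2=3\|u\|^2$. Choose $\nu$ so large that $\lambda\le\min\{\varepsilon^3,1/(4J)\}$, and let

$$\Lambda=\lambda\frac{uu^\top}{\|u\|^2}+\lambda^2\frac{u'u'^\top}{\|u'\|^2}.$$

Condition (8) holds, because

$$\|u\|^2(\Lambda_{22}-\Lambda_{23})=-\lambda\nu+\lambda^2(2\nu+1)(3\nu+2)=0 .$$

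With $\gamma=\varepsilon^3/(2J)$, put $g(*)=0$ and, for the other nodes,

$$g(e)=\gamma\Big(\alpha(e)\frac{u}{u_1}-\big(\lambda\omega'(e)+\lambda^2\omega''(e)\big)u'\Big).$$

Since $\|u/u_1\|_\infty=1$ and $\lambda\|u'\|_\infty\le1/2$, conditions (3) hold. So Theorem 3 applies. Moreover,

$$\big(\Lambda^kg(e)\big)_1=\gamma\big(\alpha(e)\lambda^k-\omega'(e)\lambda^{2k+1}-\omega''(e)\lambda^{2k+2}\big).\tag{11}$$

*Step 4: the input.* Let $y$ be an input word of length $N\ge1$. Let $\hat y_0,\hat y_1,\dots$ consist of $N$ zeros, then $y$, then zeros forever. Put

$$t_y=\gamma\sum_{j\ge0}\hat y_j\lambda^j.$$

This number is rational, and $0\le t_y\le\varepsilon^3$. We claim that $t_y\in W$ if and only if the machine never halts on $y$.

An infinite walk from $e_0$ never visits $*$. For such a walk, write

$$\alpha_k=\alpha(e_k),\qquad\omega_0=0,\qquad\omega_{2k+1}=\omega'(e_k),\qquad\omega_{2k+2}=\omega''(e_k).$$

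By (11), the walk represents $t_y$ exactly when $\sum_j(\alpha_j-\omega_j-\hat y_j)\lambda^j=0$. The coefficients are integers of absolute value at most $2J$, and $2J\lambda/(1-\lambda)<1$. A first nonzero coefficient could not be cancelled by the later ones. So the condition is equivalent to

$$\alpha_j=\omega_j+\hat y_j\qquad\text{for all }j\ge0.\tag{12}$$

Each $\omega_j$ is determined by nodes before $e_j$, so (12) determines the walk recursively. Its first $N$ nodes equal $e_0$, and hence $\omega_j=0$ for $j\le2N$. The remaining conditions are

$$\alpha_N\cdots\alpha_{2N}=y0,\qquad\alpha_{2k+1}\alpha_{2k+2}=\omega'(e_k)\omega''(e_k)\quad(k\ge N).$$

They say precisely that $e_N,e_{N+1},\dots$ are the instructions executed on the input $y0$, with queue $\alpha_k\cdots\alpha_{2k}$ before instruction $e_k$. Thus an infinite walk satisfying (12) exists if and only if the machine never halts. This proves the claim.

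By Theorem 3(i), the map $y\mapsto x(t_y)$ reduces non-halting to problem (i). By Theorem 3(ii), we can compute multiplicities for which $x_{\rm LS}=x(t_y)$ and $\kappa(A)<1.01$. They do not change $K$, so (2) gives the reduction to problem (ii). ∎

When the iterates do stay away from $x_{\rm LS}$, there is no computable guarantee of how far.

**Corollary 1.** *For every computable function $f$ with positive integer values, infinitely many of the systems in Theorem 4(ii) have $\kappa(A)<1.01$ and, from $x_0=0$,*

$$0<\liminf_{k\to\infty}\|x_k-x_{\rm LS}\|<\frac1{f(\ell)}\quad\text{almost surely}.$$

*Proof.* Otherwise, apart from finitely many exceptions, computing $\operatorname{dist}(x_{\rm LS},K)$ to within $1/(3f(\ell))$ would decide whether it vanishes. By Proposition 1(iii), this contradicts Theorem 4. ∎

**Remark 1.** The descriptions in [3] are built from norms, singular values, pseudoinverses and quantifiers over real vectors and matrices. Conditions of this kind are decidable for rational data, by Tarski's decision procedure for the real field. Hence no such condition is equivalent to $x_{\rm LS}\in K$.

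**Remark 2.** Neither large noise nor rank deficiency causes the difficulty. Multiplying $b$ by a small positive rational scales $K$, $x_{\rm LS}$ and the residual together. Appending nine rational homogeneous equations whose rows span the null space gives full column rank and changes neither $K$ nor $x_{\rm LS}$. The construction does use parallel hyperplanes: it consists of repeated, conflicting measurements of six linear functionals. We make no claim about rows in general position.

## 5 Bounding the limit points by a ball

Since an exact description is impossible, one may ask only for a ball of roughly the right size. The following result shows that this is intractable when the dimension may grow. The reduction hides a nearly singular subsystem, an idea used for extremal subdeterminants and condition measures by Khachiyan [10] and Tunçel [17]. Lemma 1 controls all limit points when no such subsystem is present.

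**Theorem 5.** *For rational systems of full column rank and size $\ell$, it is NP-hard to distinguish between the following cases:*

*(a) $K\subseteq B(x_{\rm LS},h)$;*

*(b) no ball of radius $2^{\ell/2}h$, with any center, contains $K$.*

*Consequently, unless P = NP, no polynomial-time algorithm finds a ball containing $K$ whose radius is at most $2^{\ell/2}$ times the smallest possible.*

*Proof.* We reduce from the NP-complete problem Partition [6]. Given positive integers $w_1,\dots,w_d$ with $d\ge2$, it asks whether $w^\top s=0$ for some $s\in\{\pm1\}^d$. Put

$$\delta=\frac{2^{-d-3}}{1+\|w\|^2},\qquad R=1+(3/\delta)^{d+1}.$$

Let $N\ge d$ be an integer, to be chosen below. In the unknowns $y_0,\dots,y_{d+1}$, take the equations

$$y_i-y_0=0,\quad y_i+y_0=0\quad(1\le i\le d),\qquad 2^{-N}y_0+\sum_{i=1}^dw_iy_i=1,\tag{13}$$

together with two copies each of $y_{d+1}=R$ and $y_{d+1}=-R$.

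*The horizon.* We have $A^\top A\succeq\operatorname{diag}(2d,2,\dots,2,4)$. Testing on a vector with $y_0=y_{d+1}=0$ and $(y_1,\dots,y_d)\perp w$ shows that $\sigma_{\min}^2=2$. The least squares solution is $(x',0)$, where $x'$ is that of (13) and $\|x'\|\le1/\sqrt2$. Its squared residual lies between $4R^2$ and $4R^2+1$. Therefore

$$\sqrt2\,R\le h\le2R.$$

*Suppose that there is no partition.* We check that $\delta$ is admissible in Lemma 1 for (13). An independent set of rows that omits the last row consists of integer vectors, so its Gram determinant is at least $1$.

Consider instead an independent set consisting of the last row and a set $S$ of at most $d$ other rows. We claim that $(0,w)\notin\operatorname{span}S$. Otherwise, since every $w_i$ is nonzero, $S$ would contain exactly one row $y_i-s_iy_0$ for each $i$, with $s_i=\pm1$. All these rows are orthogonal to $(1,s)$, which would give $w^\top s=0$.

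Thus, if $2^{-N}$ is replaced by $0$, some maximal minor of these rows is a nonzero integer. Restoring $2^{-N}$ changes this minor by at most $2^{-N}2^{d/2}\le1/2$, by Hadamard's inequality. By the Cauchy–Binet formula, the Gram determinant is at least $1/4$.

In both cases, normalizing the rows divides the Gram determinant by at most $2^{d+1}(1+\|w\|^2)$. So Lemma 1 applies to (13) with this $\delta$ and with $\beta=1$. The point $(0,\dots,0,R)$ is a vertex of the full system, and the last coordinate evolves separately. Hence

$$K\subseteq B(0,R-1)\times\{-R,R\}.$$

Every point of $K$ is then within $\sqrt2\,R\le h$ of $x_{\rm LS}$, which is case (a).

*Suppose that $w^\top s=0$.* Then both $(0,\dots,0,R)$ and $(2^N,2^Ns,R)$ are vertices, so both belong to $K$. Every ball containing $K$ has radius at least

$$2^{N-1}\ge2^{N-2}h/R.$$

The size of the system is $\ell=\ell_0+N$, where $\ell_0\ge d$ does not depend on $N$ and is polynomial in the size of $w$. Choose $N=\ell_0+2\lceil\log_2R\rceil+5$. Then $2^{N-2}/R>2^{\ell/2}$, which gives case (b). The reduction takes polynomial time.

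Finally, $h^2$ is rational and computable in polynomial time for these systems. An algorithm as in the last assertion would return a radius at most $2^{\ell/2}h$ in case (a), and a larger one in case (b). It would therefore decide Partition. ∎

**Remark 3.** In particular, it is coNP-hard to decide whether the ball of [3] contains all the limit points of a given system. We do not know whether this containment problem is decidable.

## 6 A numerical example

We finish with an example, computed by hand, in which a simulation cannot find the distant limit points. Take only the five equations (13) with $w=(1,1)$, in three unknowns. Then

$$A^\top A=\operatorname{diag}(4,2,2)+aa^\top,\qquad a=(2^{-N},1,1)^\top .$$

For every $N\ge0$ we have $\kappa(A)<2$, $\|x_{\rm LS}\|\le1/\sqrt2$ and $h\le1/\sqrt2$. By Theorem 1 with $x_*=x_0=0$, we also have $\mathbb E\|x_k\|^2\le1/2$ for all $k$. Nevertheless, the vertex $2^N(1,1,-1)$ is almost surely a limit point.

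Each step satisfies

$$\|x_{k+1}\|^2=\|x_k\|^2+\frac{b_{i(k)}^2-(a_{i(k)}^\top x_k)^2}{\|a_{i(k)}\|^2}\le\|x_k\|^2+\frac12 .$$

Starting from zero, no choice of rows reaches norm $2^N$ in fewer than $2\cdot4^N$ steps. For $N=40$, the iterates almost surely exceed norm $10^{12}$ infinitely often, but none of the first $10^{24}$ iterates does so.
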